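# A Short Proof of Acceleration for Alternating Linear Minimizations over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating linear minimizations (`ALM`) searches for a closest pair of points in two compact convex sets by taking one Frank-Wolfe step in each set in turn. Kim (2023) gave accelerated rates for `ALM` with open-loop step-sizes. We give a short, self-contained proof of the central result, which concerns two strongly convex sets. For step-sizes $\lambda/(t+\lambda)$ with $\lambda\ge2$, one contraction inequality shows that the primal gap is $\mathcal O(t^{-2})$, uniformly in the distance between the sets, and $\mathcal O(t^{-\lambda})$ when the sets are disjoint. These rates need neither Kim's hypothesis on an approximation parameter nor an $\epsilon$-loss in the exponent. Under strict complementarity, we also recover Kim's rates for a polytope with an optimal vertex facing a disjoint strongly convex set or polytope. A counterexample shows that the finite termination claimed for two optimal vertices fails.

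## 1 Introduction

Given nonempty compact convex sets $\mathcal P,\mathcal Q\subseteq\mathbb R^d$, we consider the problem

$$\min_{x\in\mathcal P,\ y\in\mathcal Q}\ \tfrac12\|x-y\|^2,$$

whose value is zero exactly when the sets meet. Braun et al. (2023) proposed `ALM` for the case in which the sets are accessible only through linear minimization. It is a two-block instance of the cyclic conditional gradient method of Beck et al. (2015), and it converges at the rate $\mathcal O(1/t)$.

On a single set, the algorithm of Frank and Wolfe (1956) is faster when the set is strongly convex and the objective has non-vanishing gradient (Levitin and Polyak, 1966; Demyanov and Rubinov, 1970) or is strongly convex (Garber and Hazan, 2015). Wirth et al. (2023a,b, 2025) developed the corresponding theory for open-loop step-sizes. Pokutta (2026) obtained, among other results, an eventual $\mathcal O(t^{-2})$ rate for the step-size $2/(t+2)$ on strongly convex sets under local quadratic growth. These analyses query the oracle at a single gradient per iteration. In `ALM`, the second query is made after the first block has moved.

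The closest work is the thesis of Kim (2023), which treats this mismatch by a hypothesis: the dual gap seen by `ALM` is assumed to be at least a fixed fraction $\nu\in\,]0,1]$ of the true one. The step-size is then $\ell/(\nu t+\ell)$ with $\ell\in\mathbb N_{\ge2}$, which is $\lambda/(t+\lambda)$ for $\lambda=\ell/\nu$. Following Wirth et al. (2023b), the proofs split the dual gap with a parameter $\epsilon\in\,]0,\ell]$, estimate $\epsilon$-perturbed products, and solve a recurrence containing the square root of the primal gap.

### 1.1 Contributions

We take Theorems 5.3 and 5.5 of Kim (2023), on two strongly convex sets, as the main theorem. Our results hold for every real $\lambda\ge2$ and are listed in Table 1.

1. **A short proof of the main theorem.** Strong convexity absorbs the mismatch between the two queries, just as it absorbs the quadratic term of a step. The resulting inequality contracts the *distance* as well as its square (Lemma 4.1). Both rates follow (Theorem 4.2), with no $\epsilon$-splitting, Polyak-Łojasiewicz inequality or square-root recurrence.

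2. **The polytope cases.** Under strict complementarity at a vertex of $\mathcal Q$, the iteration eventually involves only one oracle. This gives short proofs of Kim's Theorems 5.10 and 5.23.

3. **Sharpness and corrections.** In the three $\mathcal O(t^{-\lambda})$ rows of Table 1, the exponent is exact unless the first iteration is already optimal. In particular, Kim's Theorem 5.14 is false as stated. Kim's Theorem 5.11 has incompatible hypotheses (Remark 4.7).

We recover the explicit constants of Kim's Theorems 5.3, 5.5, 5.10 and 5.23. The hypothesis on $\nu$ is used only to match the constant in the $\mathcal O(1/t)$ bound that Theorems 5.3 and 5.10 quote for the initial phase. Without it, that constant grows by a factor of at most two.

**Table 1:** Bounds on the primal gap. Strict complementarity is assumed for every polytope.

| $\mathcal P$ | $\mathcal Q$ | Position | Kim (2023) | This paper |
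|---|---|---|---|---|
| strongly convex | strongly convex | any | $\mathcal O(t^{-\ell+\epsilon}+t^{-2})$, Thm. 5.5 | $\mathcal O(t^{-2})$, Thm. 4.2(a) |
| strongly convex | strongly convex | disjoint | $\mathcal O(t^{-\ell+\epsilon})$, Thm. 5.3 | $\mathcal O(t^{-\lambda})$, Thm. 4.2(b) |
| strongly convex | polytope, optimal vertex | disjoint | $\mathcal O(t^{-\ell+\epsilon})$, Thm. 5.10 | $\mathcal O(t^{-\lambda})$, Thm. 4.6 |
| polytope, optimal vertex | polytope, optimal vertex | disjoint | finite, Thm. 5.14 | $\mathcal O(t^{-\lambda})$, Thm. 4.8 |
| polytope, optimal face | polytope, optimal vertex | disjoint | $\mathcal O(t^{-\ell+\epsilon}+t^{-2})$, Thm. 5.23 | $\mathcal O(t^{-2})$, Thm. 4.8 |

### 1.2 Outline

Section 2 fixes notation, and Section 3 describes `ALM` and its dual gaps. Section 4.1 proves the main theorem using only Sections 2 and 3.1. Sections 4.2 and 4.3 treat polytopes.

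## 2 Preliminaries

All norms are Euclidean. The sets have diameters $D_{\mathcal P},D_{\mathcal Q}>0$, and $D=D_{\mathcal P}+D_{\mathcal Q}$. Fix a closest pair $(x^*,y^*)$, and put $z^*=x^*-y^*$ and $\delta=\|z^*\|$. First-order optimality says that $x^*$ minimizes $\langle z^*,\cdot\rangle$ on $\mathcal P$ and $y^*$ maximizes it on $\mathcal Q$. Hence, for $z\in\mathcal P-\mathcal Q$,

$$\tfrac12\|z\|^2-\tfrac12\delta^2=\langle z^*,z-z^*\rangle+\tfrac12\|z-z^*\|^2,\qquad \langle z^*,z-z^*\rangle\ge0. \tag{1}$$

Throughout, $\eta_t=\lambda/(t+\lambda)$ with $\lambda\ge2$. For $t\ge1$ we have $\eta_t/\eta_{t-1}=1-\eta_t/\lambda$, so Bernoulli's inequality gives $1-\eta_t\le(\eta_t/\eta_{t-1})^\lambda$. Thus, for integers $t\ge S\ge1$,

$$\prod_{i=S}^{t-1}(1-\eta_i)\le s^\lambda,\qquad\text{where } s=s(S,t):=\frac{\eta_{t-1}}{\eta_{S-1}}\le1. \tag{2}$$

**Definition 2.1 (Strongly convex set)** *Let $\alpha>0$. A compact convex set $\mathcal C$ is $\alpha$-strongly convex if, for all $x,u\in\mathcal C$ and $\sigma\in[0,1]$, it contains the ball with center $u+\sigma(x-u)$ and radius $\sigma(1-\sigma)\alpha\|x-u\|^2$.*

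The next inequality is classical; see Garber and Hazan (2015) and Kerdreux et al. (2021).

**Lemma 2.2 (Scaling inequality)** *Let $\mathcal C$ be $\alpha$-strongly convex, and let $u$ minimize $\langle c,\cdot\rangle$ on $\mathcal C$. Then $\langle c,x-u\rangle\ge\alpha\|c\|\|x-u\|^2$ for all $x\in\mathcal C$. Moreover, $\mathcal C$ has diameter at most $1/\alpha$.*

**Proof** We may assume $\|c\|=1$. The point $u+\sigma(x-u)-\sigma(1-\sigma)\alpha\|x-u\|^2c$ lies in $\mathcal C$, so $\langle c,x-u\rangle\ge(1-\sigma)\alpha\|x-u\|^2$ for $\sigma\in\,]0,1]$. Let $\sigma\to0$. By Cauchy-Schwarz, the inequality gives $\|x-u\|\le1/\alpha$. Hence every unit linear functional varies by at most $1/\alpha$ on $\mathcal C$. ■

## 3 Alternating linear minimizations

**Algorithm 1 (`ALM`).** Given $x_0\in\mathcal P$ and $y_0\in\mathcal Q$, repeat for $t=0,1,\dots$:

$$\begin{aligned}
z_t&=x_t-y_t, & u_t&\in\arg\min_{u\in\mathcal P}\langle z_t,u\rangle, & x_{t+1}&=x_t+\eta_t(u_t-x_t),\\
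w_t&=x_{t+1}-y_t, & v_t&\in\arg\max_{v\in\mathcal Q}\langle w_t,v\rangle, & y_{t+1}&=y_t+\eta_t(v_t-y_t).
\end{aligned}$$

Ties are broken arbitrarily. We measure progress by the excess distance and the primal gap,

$$r_t=\|z_t\|-\delta,\qquad h_t=\tfrac12\|z_t\|^2-\tfrac12\delta^2=r_t\left(\delta+\tfrac12r_t\right).$$

### 3.1 The two dual gaps

Fix $t$ and write $\eta=\eta_t$. Let $\bar v$ maximize $\langle z_t,\cdot\rangle$ on $\mathcal Q$; this point is used only in the analysis. Put

$$p=u_t-x_t,\qquad q=y_t-v_t,\qquad \bar q=y_t-\bar v,$$

so that $w_t=z_t+\eta p$ and $z_{t+1}=w_t+\eta q$. The observed and the true dual gap are

$$G_t=-\langle z_t,p\rangle-\langle w_t,q\rangle,\qquad g_t=-\langle z_t,p\rangle-\langle z_t,\bar q\rangle.$$

They satisfy

$$h_{t+1}=h_t-\eta G_t+\tfrac{\eta^2}{2}\left(\|p\|^2+\|q\|^2\right), \tag{3}$$

$$G_t\ge g_t-\eta\langle p,\bar q\rangle, \tag{4}$$

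$$g_t\ge\langle z_t,z_t-z^*\rangle\ge\|z_t\|\,r_t\ge h_t. \tag{5}$$

Identity (3) follows by expanding $\|w_t\|^2$ and $\|z_{t+1}\|^2$. Inequality (4) holds because $\langle w_t,q\rangle\le\langle w_t,\bar q\rangle$ by the choice of $v_t$. For (5), use $\langle z_t,u_t-\bar v\rangle\le\langle z_t,z^*\rangle\le\|z_t\|\delta$ and $\delta\le\|z_t\|$.

### 3.2 The baseline rate

The following standard estimate (compare Beck et al., 2015) is needed only for polytopes and for the initial phase in Kim's statements. Let $\tau=2h_0+D_{\mathcal P}^2+D_{\mathcal Q}^2$, and note that $D^2\le2\tau$. Kim's hypothesis on $\nu$ implies

$$G_t\ge\nu g_t\ \text{ for all }t,\qquad\text{where }\nu\in\,]0,1]\text{ and }\nu\lambda\ge2. \tag{A}$$

**Proposition 3.1** *For $t\ge1$ we have $h_t\le D^2\eta_{t-1}$. Under (A), we also have $h_t\le\frac12\lambda\tau\,\eta_{t-1}$.*

**Proof** By (3)–(5), $h_{t+1}\le(1-c\eta_t)h_t+B\eta_t^2$ with $(c,B)=(1,D^2/2)$. Under (A), the same holds with $(c,B)=\big(\nu,(D_{\mathcal P}^2+D_{\mathcal Q}^2)/2\big)$. Take $K=D^2$ and $K=\lambda\tau/2$, respectively. In both cases $h_1\le K$ and $K(c-1/\lambda)\ge B$. Since

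$$(1-c\eta_t)\eta_{t-1}=\eta_t-(c-1/\lambda)\eta_t\eta_{t-1}\le\eta_t-(c-1/\lambda)\eta_t^2,$$

induction gives $h_t\le K\eta_{t-1}$. ■

## 4 Accelerated rates with open-loop step-sizes

### 4.1 Both sets are strongly convex

On a single strongly convex set, the quadratic term of a step is bounded by a multiple of the dual gap. This is the strong growth property of Wirth et al. (2023b). We apply the same bound a second time, to the cross term in (4).

**Lemma 4.1 (Contraction)** *Let $\mathcal P$ and $\mathcal Q$ be $\alpha$-strongly convex, and suppose that $\eta_t\le\mu\le\alpha\min\{\|z_t\|,\|w_t\|\}$. Then*

$$h_{t+1}\le\left(1-\eta_t+\frac{\eta_t^2}{\mu}\right)h_t\qquad\text{and}\qquad r_{t+1}\le\left(1-\eta_t+\frac{\eta_t^2}{\mu}\right)r_t.$$

**Proof** Let $\theta=\eta/\mu\le1$. Lemma 2.2, applied to $u_t$, $v_t$ and $\bar v$, gives

$$\mu\left(\|p\|^2+\|q\|^2\right)\le G_t,\qquad \mu\left(\|p\|^2+\|\bar q\|^2\right)\le g_t.$$

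The first bound and (3) give $h_t-h_{t+1}\ge\eta(1-\theta/2)G_t$. The second bound, (4) and $2\langle p,\bar q\rangle\le\|p\|^2+\|\bar q\|^2$ give $G_t\ge(1-\theta/2)g_t$. As $(1-\theta/2)^2\ge1-\theta$, inequality (5) yields

$$h_t-h_{t+1}\ge\eta(1-\theta)\|z_t\|\,r_t\ge\eta(1-\theta)h_t.$$

This is the first claim. The second follows from the middle expression, because

$$\|z_t\|(r_t-r_{t+1})=h_t-h_{t+1}+\tfrac12(r_t-r_{t+1})^2\ge h_t-h_{t+1}.\qquad ■$$

The two rates correspond to two choices of $\mu$.

**Theorem 4.2 (Main theorem)** *Let $\mathcal P$ and $\mathcal Q$ be $\alpha$-strongly convex, and run Algorithm 1 with $\eta_t=\lambda/(t+\lambda)$, $\lambda\ge2$.*

*(a) For all $t\ge1$,*

$$h_t\le\left(\frac{16}{\alpha^2}+\frac{D^2}{2}\right)\eta_{t-1}^2=\mathcal O(t^{-2}).$$

*(b) Suppose $\delta>0$. Let $S\ge\lambda/(\alpha\delta)$ be an integer and let $\gamma=\lambda^2/(\alpha\delta S)$. For all $t\ge S$, with $s=\eta_{t-1}/\eta_{S-1}$,*

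$$h_t\le\min\left\{\exp(\gamma)\,s^\lambda,\ s^{\lambda-\gamma}\right\}h_S=\mathcal O(t^{-\lambda}).$$

**Proof** (a) Dilating both sets by $\alpha$ dilates the iterates by $\alpha$, so we may assume $\alpha=1$. Then $D\le2$ by Lemma 2.2. Put

$$K=16+\frac{D^2}{2}\le18,\qquad \omega_t=\frac{\delta}{\eta_t^2}+\frac4{\eta_t}.$$

For $t\ge1$ we have $1/\eta_{t-1}\ge1/\eta_t-1/2>0$, and therefore

$$\omega_{t-1}\ge(1-\eta_t)\,\omega_t+2. \tag{6}$$

We show by induction that $\omega_tr_{t+1}\le K$ for all $t\ge0$. Write $\eta=\eta_t$ and take $\mu=\delta/2+2\eta$, so that $\eta^2/\mu=2/\omega_t$.

1. Suppose $\min\{\|z_t\|,\|w_t\|\}\ge\mu$. Lemma 4.1 gives $\omega_tr_{t+1}\le\big((1-\eta)\omega_t+2\big)r_t$. For $t=0$, the right side is $2r_0\le2D\le K$. For $t\ge1$, it is at most $\omega_{t-1}r_t\le K$ by (6).

2. Suppose $\min\{\|z_t\|,\|w_t\|\}<\mu$. The point $z_{t+1}$ lies within $\eta D$ of both $z_t$ and $w_t$, so $r_{t+1}\le(2+D)\eta-\delta/2$. With $c=\delta/\eta$,
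$$\omega_tr_{t+1}\le\tfrac12(4+c)(4+2D-c)\le\tfrac12(4+D)^2\le K.$$

This completes the induction. In particular $r_{t+1}\le K\eta_t/4\le8\eta_t$, and so

$$h_{t+1}=r_{t+1}\left(\delta+\tfrac12r_{t+1}\right)\le r_{t+1}(\delta+4\eta_t)=\eta_t^2\,\omega_tr_{t+1}\le K\eta_t^2.$$

(b) For $i\ge S$, Lemma 4.1 applies with $\mu=\alpha\delta$. As in Wirth et al. (2023b, Theorem 3.2), we factor out $1-\eta_i$:

$$h_{i+1}\le(1-\eta_i)\left(1+\frac{\gamma S}{i(i+\lambda)}\right)h_i.$$

By (2), $h_t\le s^\lambda\exp(\gamma\Sigma)\,h_S$, where $\Sigma=\sum_{i=S}^{t-1}\frac{S}{i(i+\lambda)}$. Finally, $\Sigma\le\sum_{i\ge S}\frac S{i(i+1)}=1$ and $\Sigma\le\sum_{i=S}^{t-1}\frac1{i+\lambda}\le\log(1/s)$. ■

**Remark 4.3 (Kim's Theorems 5.3 and 5.5)** Let $\lambda=\ell/\nu$, and let $\alpha=\min\{\alpha_{\mathcal P},\alpha_{\mathcal Q}\}$ be the smaller of the two strong convexity constants.

Theorem 5.3 takes $S=\lceil\ell\lambda/(\epsilon\alpha\delta)\rceil$. Its bound for $t\le S$ is the second claim of Proposition 3.1. Its bound for $t\ge S$ is $s^{\ell-\epsilon}h_S$ times a factor greater than one. This follows from (b), since $\lambda-\gamma\ge\lambda(1-\epsilon/\ell)\ge\ell-\epsilon$.

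Theorem 5.5 bounds $h_t$ by a maximum of two terms, one of which is

$$\eta_{t-1}^2\left(\frac{\epsilon\alpha_{\mathcal Q}D_{\mathcal P}}{2\ell}+2\right)\left(\frac{2\epsilon\alpha_{\mathcal Q}D_{\mathcal P}\ell+8\ell^2}{\epsilon^2\alpha^2}+\max\{D_{\mathcal P},D_{\mathcal Q}\}^2\right).$$

Because $\epsilon\le\ell$, this term alone is at least the bound in (a).

### 4.2 One set is strongly convex and the other is a polytope

The remaining upper bounds use strict complementarity in the following form.

**Assumption 4.4 (Strict complementarity)**

- *(Q) The set $\mathcal Q$ is a polytope, $y^*$ is a vertex, and $\langle z^*,y^*-v\rangle\ge\kappa_{\mathcal Q}>0$ for every other vertex $v$.*
- *(P) The set $\mathcal P$ is a polytope, $\mathcal P^*$ is the face containing $x^*$ in its relative interior, and $\langle z^*,u-x^*\rangle\ge\kappa_{\mathcal P}>0$ for every vertex $u\notin\mathcal P^*$.*

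Condition (Q) forces $\delta>0$. Put $S_{\mathcal Q}=3\lambda D^2D_{\mathcal Q}^2/\kappa_{\mathcal Q}^2$ and $S_{\mathcal P}=3\lambda D^2D_{\mathcal P}^2/\kappa_{\mathcal P}^2$. The next lemma is the usual face identification argument (Guélat and Marcotte, 1986; Wirth et al., 2023a).

**Lemma 4.5 (Identification)** *Under (Q), $v_t=y^*$ for $t\ge S_{\mathcal Q}$. Under (P), $u_t\in\mathcal P^*$ for $t\ge S_{\mathcal P}$.*

**Proof** Since $\langle z_t,p\rangle\le0$, we have $\|w_t\|^2\le\|z_t\|^2+\eta_t^2D_{\mathcal P}^2$. By (1) and Proposition 3.1, both $\|z_t-z^*\|^2$ and $\|w_t-z^*\|^2$ are at most $2h_t+\eta_t^2D_{\mathcal P}^2<3\lambda D^2/t$. For $t\ge S_{\mathcal Q}$, every vertex $v\ne y^*$ therefore satisfies

$$\langle w_t,y^*-v\rangle\ge\kappa_{\mathcal Q}-\|w_t-z^*\|D_{\mathcal Q}>0.$$

Likewise, for $t\ge S_{\mathcal P}$, every vertex $u\notin\mathcal P^*$ satisfies $\langle z_t,u-x^*\rangle>0$. ■

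Write $e_t=z_t-z^*$ and $a_t=u_t-x^*$. Under (Q), the iteration reduces to

$$e_{t+1}=(1-\eta_t)e_t+\eta_ta_t\qquad(t\ge S_{\mathcal Q}). \tag{7}$$

We now apply the scaling inequality at the optimum, as Pokutta (2026) does for a single set.

**Theorem 4.6** *Let $\mathcal P$ be $\alpha$-strongly convex, assume (Q), and let $S\ge\max\{S_{\mathcal Q},\lambda/(2\alpha\delta)\}$ be an integer. Then $h_t\le s^\lambda h_S=\mathcal O(t^{-\lambda})$ for $t\ge S$.*

**Proof** Write $\eta=\eta_t$. By (7) and $\langle z_t,e_t\rangle=h_t+\frac12\|e_t\|^2$,

$$h_{t+1}=(1-\eta)h_t+\eta\langle z_t,a_t\rangle-\tfrac\eta2\|e_t\|^2+\tfrac{\eta^2}2\|a_t-e_t\|^2.$$

Convexity gives $\|a_t-e_t\|^2\le\|a_t\|^2/(1-\eta)+\|e_t\|^2/\eta$, and Lemma 2.2 gives $\langle z_t,a_t\rangle\le-\alpha\delta\|a_t\|^2$. As $\eta/(1-\eta)=\lambda/t$,

$$h_{t+1}\le(1-\eta)h_t+\eta\left(\frac\lambda{2t}-\alpha\delta\right)\|a_t\|^2\le(1-\eta)h_t.$$

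Apply (2). ■

**Remark 4.7 (Kim's Theorems 5.10 and 5.11)** The threshold in Theorem 5.10 is at least $\lambda/(\alpha\delta)$, and at least $4\tau\lambda^2D_{\mathcal Q}^2/\kappa_{\mathcal Q}^2\ge S_{\mathcal Q}$. Its two bounds have the form described in Remark 4.3, so they follow from Proposition 3.1 and Theorem 4.6.

Theorem 5.11 assumes both (Q) and $\mathcal P\cap\mathcal Q\ne\emptyset$. The latter gives $z^*=0$, which contradicts (Q), so that theorem is vacuous.

### 4.3 Both sets are polytopes

We split (7) into components along the optimal face and orthogonal to it. The orthogonal component contracts exactly. The other is bounded as in the analysis of herding (Chen et al., 2010; Bach et al., 2012).

**Theorem 4.8** *Assume (P) and (Q), and let $t\ge S\ge\max\{S_{\mathcal P},S_{\mathcal Q}\}$ be integers. If $x^*$ is a vertex, then $h_t\le s^\lambda h_S$. Otherwise, let $\beta>0$ be such that $\mathcal P^*$ contains the ball of radius $\beta$ about $x^*$ in its affine hull. Then*

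$$h_t\le s^\lambda h_S+\frac{D_{\mathcal P}^4}{8\beta^2}\,\eta_{t-1}^2=\mathcal O(t^{-2}).$$

**Proof** Let $L=\operatorname{span}(\mathcal P^*-x^*)$. Optimality gives $z^*\perp L$, and Lemma 4.5 gives $a_t\in L$. Write $e_t=\xi_t+\zeta_t$ with $\xi_t\in L$ and $\zeta_t\perp L$. By (1),

$$h_t=H_t+\tfrac12\|\xi_t\|^2,\qquad H_t:=\langle z^*,\zeta_t\rangle+\tfrac12\|\zeta_t\|^2.$$

By (7), $\zeta_{t+1}=(1-\eta_t)\zeta_t$. Hence $H_t\le\pi_tH_S$, where $\pi_t=\prod_{i=S}^{t-1}(1-\eta_i)\le s^\lambda$. If $x^*$ is a vertex, then $\xi_t=0$ and we are done.

Otherwise put $R=D_{\mathcal P}^2/(2\beta)$; then $R\ge D_{\mathcal P}$ because $D_{\mathcal P}\ge2\beta$. Comparing $u_t$ with the points of the ball gives $\langle\xi_t,a_t\rangle=\langle z_t,a_t\rangle\le-\beta\|\xi_t\|$. With $X=(1-\eta_t)\|\xi_t\|$, equation (7) yields

$$\|\xi_{t+1}\|^2\le X^2-2\eta_t\beta X+\eta_t^2D_{\mathcal P}^2\le\max\{X,\eta_tR\}^2.$$

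The last step is immediate for $X\ge\eta_tR$. For $X\in[0,\eta_tR]$, it follows by convexity in $X$ from the two endpoints. Since $(1-\eta_t)\eta_{t-1}\le\eta_t$, induction gives $\|\xi_t\|\le\max\{\pi_t\|\xi_S\|,\eta_{t-1}R\}$. Thus $h_t\le\pi_th_S+\frac12R^2\eta_{t-1}^2$. ■

**Remark 4.9 (Kim's Theorem 5.23)** The threshold there is at least $\max\{S_{\mathcal P},S_{\mathcal Q},4\tau\lambda^2/\beta^2\}$, so $h_S\le\beta^2/2$ by Proposition 3.1. Theorem 4.8 then gives

$$h_t\le\frac{\eta_{t-1}^2}{2}\left(\frac{\beta}{\eta_S}+\frac{D_{\mathcal P}^2}{2\beta}\right)^2.$$

Kim's bound is at least $\frac12\eta_{t-1}^2\big(\rho\ell/(\beta\epsilon)\big)^2$, for a constant $\rho\ge\epsilon\beta^2/(\ell\eta_S)+D_{\mathcal P}^2/2$. Since $\epsilon\le\ell$, ours is no larger.

We finish with a lower bound.

**Proposition 4.10** *For arbitrary compact convex $\mathcal P,\mathcal Q$ and all $t\ge1$, we have $h_t\ge\langle z^*,e_1\rangle\,t^{-\lambda}$.*

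**Proof** We have $e_{i+1}=(1-\eta_i)e_i+\eta_i(u_i-v_i-z^*)$, so (1) gives $\langle z^*,e_{i+1}\rangle\ge(1-\eta_i)\langle z^*,e_i\rangle$. Bernoulli's inequality gives $1-\eta_i\ge(i/(i+1))^\lambda$. Multiply over $1\le i<t$ and use $h_t\ge\langle z^*,e_t\rangle$. ■

In Theorem 4.2(b), Theorem 4.6 and the vertex case of Theorem 4.8, the points $x^*$ and $y^*$ are the unique optimizers of $\langle z^*,\cdot\rangle$. So $h_t=\Theta(t^{-\lambda})$ in these cases unless $(x_1,y_1)=(x^*,y^*)$.

**Example 4.11 (No finite termination)** Let

$$\mathcal P=\operatorname{conv}\{(0,0),(-1,2),(-1,-2)\},\qquad\mathcal Q=\operatorname{conv}\{(1,0),(2,0)\},$$

with $x_0=(-1,2)$ and $y_0=(1,0)$. The unique closest pair consists of the vertices $x^*=(0,0)$ and $y^*=(1,0)$, and Assumption 4.4 holds with $\kappa_{\mathcal P}=\kappa_{\mathcal Q}=1$. Every point of $\mathcal P-\mathcal Q$ has negative first coordinate. Hence $v_t=\bar v=y_t=y^*$ throughout, and Kim's hypothesis holds for every $\nu$.

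However, $x_1=(-1,-2)$, so $\langle z^*,e_1\rangle=1$ and $h_t\ge t^{-\lambda}$ for all $t\ge1$. This contradicts the finite termination asserted in Kim's Theorem 5.14.

## 5 Discussion

For two strongly convex sets, the analysis of `ALM` reduces to Lemma 4.1. Its proof also explains why no approximation parameter is needed. Whenever the lemma applies, the observed dual gap is at least a fraction $1-\eta_t/(2\mu)$ of the true one. The only role left for $\nu$ is to change the step-size parameter to $\lambda=\ell/\nu$. The exact rate $t^{-\ell/\nu}$ accounts for the faster convergence at smaller $\nu$ that Kim (2023, Section 6) observed for disjoint sets and left as an open question.

We have not treated line-search. Nor do we prove an accelerated rate for a polytope that meets the other set, where Assumption 4.4(Q) cannot hold.
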